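# LOCAL MINIMIZERS OF THE GAUSSIAN EIGENVALUE COMPLEMENTARITY PROBLEM WITH A TRIDIAGONAL MASS MATRIX

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the symmetric Pareto eigenvalue complementarity problem for a pair $(A,B)$ of large order, where $A$ is drawn from the Gaussian orthogonal ensemble and $B=\operatorname{tridiag}\{\beta,1,\beta\}$. For fixed $-1/2<\beta<0$, outside an event of exponentially small probability, the Rayleigh quotient has exactly one local minimizer on the non-negative orthant, up to scaling. Every other solution has linearly many directions of negative curvature. The same holds for $0<|\beta|<1/2$ when only the odd coordinates are constrained, which includes the Gaussian version of a test problem of Zou and Lei. In both cases we express the least eigenvalue, up to $o(1)$, through convex quadratic programs. In contrast, for each sufficiently small $\beta>0$, the expected number of local minimizers on the orthant is exponentially large.

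*Keywords:* Pareto eigenvalue complementarity problem; random matrix; local minimizer; Z-matrix; Kac–Rice formula

*MSC 2020:* 90C33, 90C26, 60B20, 65K10

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$ be symmetric, with $B$ positive definite. Let $J\subseteq[n]=\{1,\dots,n\}$ and $F=[n]\setminus J$. The symmetric Pareto Generalized Eigenvalue Complementarity Problem (GEiCP) asks for $\lambda\in\mathbb R$ and $x\ne0$ such that $y=(A-\lambda B)x$ satisfies
$$x_J\geqslant0,\quad y_J\geqslant0,\quad y_F=0,\quad x^\top y=0.\tag{1.1}$$
The case $J=[n]$ is the Pareto EiCP. Problems of this type describe instabilities of elastic bodies in frictional contact [17]. By [18], the solutions are the stationary points of
$$\lambda(x)=\frac{x^\top Ax}{x^\top Bx}\quad\text{on}\quad K=\{x\mid x_J\geqslant0\},\tag{1.2}$$
and we count them up to positive scaling. The least eigenvalue $\lambda_{\min}$ is the minimum of (1.2). Computing it is NP-hard, since for $J=[n]$ its sign decides whether $A$ is copositive [15]. There may also be local minimizers that are not global [20].

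Zou and Lei [21] designed descent algorithms for (1.2) and asked whether suitable initial vectors lead to the least eigenvalue. In their Example 4.4, $A$ is random, $B=\operatorname{tridiag}\{-1,3,-1\}$, and $J$ consists of the odd indices. This suggests a question that comes before any choice of initial vector: *how many local minimizers does that test problem have, and what part does $B$ play?*

The closest result known to us is due to Montanari and Richard [14]. For Gaussian $A$, $B=I$ and $J=[n]$, they found the asymptotic optimal value and approached it by message passing. Global minimizers of the Gaussian problem on the simplex are studied in [8]. Stationary points of Gaussian functions have been counted by the Kac–Rice formula in many models. They are known to become few under an external field or a strong confining potential [4], [6], [10], but the homogeneous problem (1.2) has neither. On the orthant, Kac–Rice computations appear in the physics of Lotka–Volterra systems [13], [19]. We know of no earlier uniqueness theorem or limit formula for (1.2) with Gaussian $A$ and a tridiagonal, non-diagonal $B$.

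We take $A$ from the Gaussian orthogonal ensemble (GOE) and $B=\operatorname{tridiag}\{\beta,1,\beta\}$, and consider two cases:

- **(P)** $J=[n]$ and $-1/2<\beta<0$;
- **(G)** $J$ is the set of odd indices and $0<|\beta|<1/2$.

Up to scaling, (G) with $\beta=-1/3$ is the example of [21], with Gaussian entries in place of uniform ones. In both cases we prove that the local minimizer is unique with probability at least $1-e^{-cn}$ for large $n$, and we determine $\lambda_{\min}$ up to $o(1)$ (Theorem 4.1). For $J=[n]$ and sufficiently small $\beta>0$, the expected number of local minimizers is instead at least $\exp(\beta^3n/40)$ for large $n$ (Theorem 5.1). The main new tool is a Gaussian inequality for complementarity problems with a possibly indefinite Z-matrix (Theorem 3.1).

Section 2 sets up the random problem and a counting formula. Section 3 treats linear complementarity problems with Gaussian data. Sections 4 and 5 prove the two main theorems, and Section 6 lists what remains open.

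## 2. The random symmetric Pareto GEiCP

The entries $A_{ij}$, $i\leqslant j$, are independent with law $N(0,(1+\delta_{ij})/n)$. A *GOE block* is a principal submatrix of a copy of $A$. We fix $|\beta|<1/2$ and put $b=1-2|\beta|$, so that $bI\prec B\prec2I$.

The symbol $\geqslant$ is entrywise, $\succeq$ is the semidefinite order, and $X_S$ is a principal submatrix. The measure $\nu(X)$ gives mass $1/n$ to each eigenvalue of $X$, and $\operatorname{ind}X$ is the number of negative eigenvalues. Positive constants $c,C$ do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for large $n$.

We use two standard facts. The first is Gaussian concentration for Lipschitz functions. In particular, for a GOE block $G$, a symmetric $X$ and a Lipschitz $f$, the variable $\operatorname{tr}f(X+G)$ has sub-Gaussian fluctuations of order one [11]. The second is a case of the Sudakov–Fernique inequality [1, Theorem 2.2.3]. For a closed set $Y$ of unit vectors, a continuous $f$ and a standard Gaussian vector $g$,
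$$\mathbb E\max_{y\in Y}\{-y^\top Gy+f(y)\}\leqslant\mathbb E\max_{y\in Y}\{2g^\top y/\sqrt n+f(y)\}.\tag{2.1}$$

The *support* of $x\in K$ is $S=F\cup\{j\in J\mid x_j>0\}$. The *index* of a solution is $\operatorname{ind}(A-\lambda B)_S$, and $\mathcal N_k$ is the number of solutions of index $k$.

**Lemma 2.1.** *Let $J\neq\emptyset$. Almost surely, there are finitely many solutions, the local minimizers are the solutions of index zero, and $1\leqslant\mathcal N_0\leqslant1+\mathcal N_1$.*

Proof. Outside a proper algebraic set, each pencil $(A_S,B_S)$ has simple eigenvalues and eigenvectors without zero entries. Conditioning on $A_S$ shows that, almost surely, $((A-\lambda B)x)_i\ne0$ for each such eigenpair and each $i\notin S$. Hence the solutions are nondegenerate Karush–Kuhn–Tucker points on the compact connected set $\{x\in K\mid\|x\|=1\}$.

By Morse theory for constrained problems [12, Chapter 3], the sublevel sets change homotopy type only by the attachment of one $k$-cell for each solution of index $k$. Joining $\mathcal N_0$ components requires at least $\mathcal N_0-1$ one-cells. □

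For $S\supseteq F$, let
$$\Gamma_S=\{(x,w)\mid x_{S\cap J}>0,\ x_{S^c}=0,\ w_S=0,\ w_{S^c}\geqslant0\},$$
with Lebesgue measure in the $n$ coordinates $(x_S,w_{S^c})$. For $x\neq0$ put
$$t(x)=\frac{\|x\|}{\sqrt n},\qquad\zeta(x)=\frac{x^\top Bx}{2\|x\|^2}.$$
We scale a solution with $\lambda<0$ so that $t(x)=-\lambda$. It then corresponds to a zero in $\Gamma_S$ of
$$(x,w)\mapsto Ax/t(x)+Bx-w.\tag{2.2}$$

**Lemma 2.2.** *The expected number of solutions with $\lambda<0$, with $(x,w)$ in a Borel set $\mathcal U$, and with index in a set $\mathcal I$ is*
$$\frac{\sqrt2}{(2\pi)^{n/2}}\sum_{S\neq\emptyset}\int_{\Gamma_S\cap\mathcal U}\zeta(x)\,e^{-\frac12\|Bx-w\|^2+\zeta(x)^2\|x\|^2}\,\mathbb E\big[|\det H|\mathbf 1_{\{\operatorname{ind}H\in\mathcal I\}}\big]\,dx\,dw.\tag{2.3}$$
*Here $H=X+G/t(x)$, where $X$ is the compression of $B_S$ to $x_S^\perp$ and $G$ is a GOE block of order $|S|-1$.*

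Proof. The Kac–Rice formula [3, Theorems 6.2 and 6.4] expresses this number as the integral of the density of (2.2) at zero, multiplied by the conditional mean of the absolute Jacobian on the index event.

The vector $Ax/t(x)$ has covariance $I+xx^\top/\|x\|^2$. Since $x^\top w=0$, its density at $w-Bx$ is $2^{-1/2}(2\pi)^{-n/2}$ times the exponential in (2.3). At a zero, the absolute Jacobian is
$$\big|\det\big(A_S/t(x)+B_S+B_Sx_Sx_S^\top/\|x\|^2\big)\big|=2\zeta(x)|\det H|,$$
where $H$ is the compression of $A_S/t(x)+B_S$ to $x_S^\perp$. By orthogonal invariance, the compression of $A_S$ is a GOE block independent of $Ax$. □

For any real $\vartheta$, the vector $u=(B-\vartheta I)x-w$ satisfies $u^\top x=(2\zeta(x)-\vartheta)\|x\|^2$. Consequently,
$$-\tfrac12\|Bx-w\|^2+\zeta(x)^2\|x\|^2=-\tfrac12\|u\|^2+\big((\zeta(x)-\vartheta)^2-\tfrac12\vartheta^2\big)\|x\|^2.\tag{2.4}$$

Next we estimate the determinant, following standard arguments from [5] and [7]. For $t>0$, a finite measure $\nu$ on $[b,2]$, and $\vartheta$ with $\nu((-\infty,\vartheta])=0$, put
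$$\psi(\vartheta)=\int\log(y-\vartheta)\,d\nu(y)+\frac{t^2\vartheta^2}2,\qquad\kappa(\vartheta)=-\psi'(\vartheta)=\int\frac{d\nu(y)}{y-\vartheta}-t^2\vartheta.$$

**Lemma 2.3.** *Let $X_n$ be symmetric, of order at most $n$, with spectrum in $[b,2]$. Suppose $\nu(X_n)\to\nu$ weakly and $t_n\to t>0$. Let $H_n=X_n+G_n/t_n$, where $G_n$ is a GOE block. Then $\mathbb E\det H_n^2\leqslant e^{Cn}$, and one of the following holds, depending only on $(t,\nu)$.*

(a) *$\mathbb P(\operatorname{ind}H_n\leqslant cn)\leqslant e^{-cn^2}$ for large $n$.*

(b) *There is $\theta\geqslant0$ with $\nu((-\infty,\theta])=0$, $\kappa(\theta)=0$ and $\kappa>0$ on $(-\infty,\theta)$. Moreover, $\mathbb E\det H_n^2\leqslant e^{2n\psi(\theta)+o(n)}$.*

*If $\kappa(\theta_1)<0$ for some $\theta_1<b$, then $H_n\succeq cI$ w.o.p., (b) holds, and $n^{-1}\log|\det H_n|\to\psi(\theta)$ in probability.*

Proof. By Pastur's theorem [16], $\nu(H_n)$ converges to a compactly supported measure $\rho$ whose Stieltjes transform $m(z)=\int(y-z)^{-1}d\rho$ satisfies
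$$m(z)=\int\frac{d\nu(y)}{y-\omega(z)},\qquad\omega(z)=z+\frac{m(z)}{t^2}.\tag{2.5}$$
For $\eta>0$, concentration with $f(y)=\log(|y|+\eta)$ gives
$$\mathbb E\det H_n^2\leqslant\exp\Big(2n\int\log(|y|+\eta)\,d\rho+o(n)\Big).\tag{2.6}$$
If $\rho((-\infty,0))>0$, concentration with $f(y)=\min\{1,y_-\}$ gives (a).

Otherwise $\omega$ is analytic near $(-\infty,0)$, with $\omega'\geqslant1$ on that interval. It maps the interval onto $(-\infty,\theta)$, where $\theta=\omega(0-)\geqslant0$. The Stieltjes transform of $\nu$ continues across $(-\infty,\theta)$ as the real function $m\circ\omega^{-1}$, so $\nu$ has no mass there. Thus $\theta\leqslant2$, with $\theta=0$ if $\nu=0$.

Differentiating (2.5) gives $\int(y-\omega)^{-2}d\nu=t^2(1-1/\omega')<t^2$, so $\kappa'<0$ on $(-\infty,\theta)$. Letting $z\uparrow0$ gives $\nu(\{\theta\})=0$ and $\kappa(\theta)=0$. Also, for $z<0$,
$$\int\log(y-z)\,d\rho=\int\log(y-\omega(z))\,d\nu+\frac{m(z)^2}{2t^2},$$
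because both sides have derivative $-m(z)$ and their difference vanishes at $-\infty$. Hence $\int\log y\,d\rho=\psi(\theta)$, and (2.6) yields (b).

Finally, apply (2.1) and complete the square. The mean of the largest eigenvalue of $-H_n$ is at most
$$\frac{\operatorname{tr}(X_n-\theta_1I)^{-1}}{nt_n^2}-\theta_1=\frac{\kappa(\theta_1)}{t^2}+o(1).$$
Concentration gives $H_n\succeq cI$ w.o.p., which excludes (a). The last assertion follows because $\log$ is Lipschitz on $[c,\infty)$. □

**Lemma 2.4.** *In cases (P) and (G), w.o.p. every solution of index at most $cn$ has $\lambda<0$ and satisfies*
$$c\leqslant t(x)\leqslant C,\qquad\|w\|\leqslant C\sqrt n,\qquad\text{and, in case (G),}\quad2t(x)\zeta(x)\leqslant1.9.\tag{2.7}$$

Proof. Fix $S$ with $|S|\leqslant\delta n$ and condition on $A_S$. There are at most $2n$ candidate unit eigenvectors $x$. For each, the entries $((A-\lambda B)x)_i=(Ax)_i$ at distance at least two from $S$ are independent centered Gaussians. So $S$ supports a solution with probability at most $2n\,2^{-(1-3\delta)n}$. For small $\delta$, a union bound excludes all such $S$.

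By the semicircle law, concentration and interlacing, w.o.p. every $A_S$ with $|S|>\delta n$ has more than $cn$ eigenvalues below $-\sqrt\delta$. The union bound is valid because each failure probability is at most $e^{-cn^2}$. A solution of index at most $cn$ therefore has $\lambda<-\sqrt\delta/2$. The upper bounds on $t(x)$ and $\|w\|$ follow from $\|A\|\leqslant3$, which holds w.o.p.

Finally, $2t(x)\zeta(x)=-x^\top Ax/\|x\|^2$. In case (G), (2.1) bounds the mean of the maximum of this quotient over $K$ by $2\sqrt{(|F|+|J|/2)/n}\leqslant\sqrt3$. Concentration completes the proof. □

## 3. The linear complementarity problem with Gaussian data

A Z-matrix has non-positive off-diagonal entries. Given a symmetric Z-matrix $M$, call $S\supseteq F$ *stable* if $M_S\succ0$, allowing the empty set when $F=\emptyset$. For stable $S$ we have $M_S^{-1}\geqslant0$. Throughout this section $u=Mx-w$, so that $du=\det M_S\,dx\,dw$ on $\Gamma_S$ for stable $S$.

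**Lemma 3.1.** *Let $J=[n]$ and $0\leqslant\sigma\leqslant3$. Let $M\preceq3I$ be a symmetric Z-matrix, and let $W\succeq I$ have non-negative entries. Then $(x,w)\mapsto u$ is injective on the union of the $\Gamma_S$ with $S$ stable. With $q=u-\sigma Wx$,*
$$\sum_{S\ \mathrm{stable}}\det M_S\,e^{-\sigma\operatorname{tr}(M_S^{-1}W_S)}\int_{\Gamma_S}e^{-\frac12q^\top W^{-1}q-\frac{\sigma^2}2x^\top Wx+\frac{\sigma^3}{12}\|x\|^2}dx\,dw\leqslant(2\pi)^{n/2}\sqrt{\det W}.$$

Proof. *Part 1.* We begin with the classical least element argument [9, Section 3.11]. Let $\Omega_S$ be the image of $\Gamma_S$, and let $\Omega$ be the union over stable $S$. Suppose $u\in\Omega_S$ comes from $(x,w)$. If $x'\geqslant0$ and $Mx'\geqslant u$, then $M_Sx'_S\geqslant u_S=M_Sx_S$, so $x'\geqslant x$. Hence $x=x(u)$ is determined by $u$.

For any $u'$, let $x^S(u')$ solve the positive definite complementarity problem with data $(M_S,u'_S)$, extended by zeros. This map is piecewise linear and Lipschitz. If $u'\leqslant u$, the preceding argument gives $x^S(u')\leqslant x(u)$. For $i\notin S$ it follows that $(Mx^S(u'))_i\geqslant(Mx(u))_i\geqslant u'_i$. Thus
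$$u'\in\Omega,\qquad x(u')=x^S(u')\leqslant x(u).\tag{3.1}$$
Comparing any two points with their entrywise minimum shows that $x(\cdot)$ is Lipschitz on $\Omega$.

*Part 2.* Consider the flow $\dot u=-Wx(u)$. It decreases $u$ entrywise, so by (3.1) it stays in $\Omega$ and the support can only shrink. Its time-$\sigma$ map $\Phi$ is injective on $\Omega$, since the vector field is Lipschitz.

Trajectories starting in $\Omega_S$ follow the field $-Wx^S$. Almost everywhere, the divergence of this field equals $-\operatorname{tr}(M_{S'}^{-1}W_{S'})$ for some $S'\subseteq S$. It is therefore at least $-\operatorname{tr}(M_S^{-1}W_S)$. By Liouville's formula, $\Phi$ multiplies volumes in $\Omega_S$ by at least $e^{-\sigma\operatorname{tr}(M_S^{-1}W_S)}$.

*Part 3.* Along a trajectory put $h(\tau)=\frac12u^\top W^{-1}u$ and $p(\tau)=x^\top Wx$. On each of the finitely many time intervals with constant support $S'$, we have $x=Ru$, where $R$ is $M_{S'}^{-1}$ extended by zeros. There,
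$$h'=-u^\top x,\qquad h''=2p,\qquad p'=-2(Wx)^\top R(Wx).$$
The Cauchy–Schwarz inequality gives $p^2\leqslant(x^\top Mx)\,(Wx)^\top R(Wx)$, and $x^\top Mx\leqslant3p$. Hence $p'\leqslant-2p/3$, so $p(\tau)\leqslant(1-\tau/4)p(0)$ for $0\leqslant\tau\leqslant3$. Integrating twice, with $u,x,q$ evaluated at time zero, we obtain
$$h(\sigma)\leqslant h(0)-\sigma u^\top x+\Big(\sigma^2-\frac{\sigma^3}{12}\Big)p(0)\leqslant\frac12q^\top W^{-1}q+\frac{\sigma^2}2x^\top Wx-\frac{\sigma^3}{12}\|x\|^2.$$
The term indexed by $S$ is therefore at most $\int_{\Phi(\Omega_S)}e^{-u^\top W^{-1}u/2}du$. The sets $\Phi(\Omega_S)$ are disjoint, and the lemma follows. □

The matrix $W$ allows us to include free coordinates.

**Theorem 3.1.** *Let $M\preceq3I$ be a symmetric Z-matrix and $0\leqslant\sigma\leqslant3$. If $F\neq\emptyset$, assume $M_F=aI$ with $a>0$ and $a\geqslant2\sigma$. Then $(x,w)\mapsto u$ is injective on the union of the $\Gamma_S$ with $S$ stable, and*
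$$\sum_{S\ \mathrm{stable}}\det M_S\,e^{-\sigma\operatorname{tr}M_S^{-1}}\int_{\Gamma_S}e^{-\frac12\|u-\sigma x\|^2-\frac{\sigma^2}2\|x\|^2+\frac{\sigma^3}{50}(\|x_J\|^2+|F|)}dx\,dw\leqslant(2\pi)^{n/2}.$$

Proof. For $F=\emptyset$, take $W=I$ in Lemma 3.1. Otherwise put $N=-M_{FJ}\geqslant0$ and $r=\sqrt{(a-\sigma)^2+\sigma^2}$, and define
$$\widehat M=M_J-\frac{N^\top N}a,\qquad\widehat W=I+\frac{N^\top N}{a^2},$$
$$\widetilde M=M_J-\frac{a-2\sigma}{r^2}N^\top N,\qquad W=I+\frac{N^\top N}{r^2}.$$
Both $\widehat M$ and $\widetilde M$ are Z-matrices bounded above by $3I$. Injectivity follows from Lemma 3.1, because $u_J+N^\top u_F/a=\widehat Mx_J-w_J$.

Set $v=rx_F-(a-\sigma)Nx_J/r$ and $q=\widetilde Mx_J-w_J-\sigma Wx_J$. Expansion gives
$$\|u-\sigma x\|^2+\sigma^2\|x\|^2=\|q-N^\top v/r\|^2+\|v\|^2+\sigma^2x_J^\top Wx_J.$$
The integral over $x_F$ of the exponential of $-1/2$ times this expression is
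$$r^{-|F|}(2\pi)^{|F|/2}(\det W)^{-1/2}\,e^{-\frac12q^\top W^{-1}q-\frac{\sigma^2}2x_J^\top Wx_J}.\tag{3.2}$$

Let $S$ be stable and $L=S\cap J$. Then $\widehat M_L\succ0$, and block inversion gives
$$\det M_S\,e^{-\sigma\operatorname{tr}M_S^{-1}}=(ae^{-\sigma/a})^{|F|}\det\widehat M_L\,e^{-\sigma\operatorname{tr}(\widehat M_L^{-1}\widehat W_L)}.\tag{3.3}$$
Moreover,
$$\widetilde M-\widehat M=\frac{2\sigma^2}{ar^2}N^\top N\succeq0,\qquad\sigma(W-\widehat W)=\Big(1-\frac\sigma a\Big)(\widetilde M-\widehat M).$$
Concavity of $\log\det$ now yields
$$\log\det\widehat M_L\leqslant\log\det\widetilde M_L-\sigma\operatorname{tr}\big(\widetilde M_L^{-1}(W-\widehat W)_L\big).$$
Since also $\widehat M_L^{-1}\succeq\widetilde M_L^{-1}$, the right side of (3.3) does not decrease when $(\widehat M,\widehat W)$ is replaced by $(\widetilde M,W)$. Finally,
$$\log\frac r{ae^{-\sigma/a}}=\int_0^{\sigma/a}\frac{2z^2\,dz}{1-2z+2z^2}\geqslant\frac23\Big(\frac\sigma a\Big)^3\geqslant\frac{\sigma^3}{50}.$$
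Combine these estimates with (3.2), and apply Lemma 3.1 to $(\widetilde M,W)$. □

We return to $B$. For $0\leqslant\theta<b$, $M=B-\theta I$ and a standard Gaussian vector $u$, define
$$e_n(\theta)=\frac1n\,\mathbb E\max_{x\in K}\{2u^\top x-x^\top Mx\}.\tag{3.4}$$
Let $x=x(u)$ be the maximizer, $S$ its support, and $w=Mx-u$. Let $R$ and $D$ be $M_S^{-1}$ and $M_F^{-1}$, respectively, extended by zeros. The function $e_n$ is convex and increasing, with continuous derivative $e_n'=\mathbb E\|x\|^2/n$.

**Lemma 3.2.** *Let $J$ be $[n]$ or the set of odd indices, and let $\theta$ lie in a fixed compact subset of $[0,b)$. For every $\varepsilon>0$, w.o.p. each of the following relations holds with error at most $\varepsilon n$, with constants independent of $\theta$:*
$$\|x\|^2\approx ne_n'(\theta),\qquad\operatorname{tr}R\approx ne_n(\theta),\tag{3.5}$$
$$\|x\|^2-\operatorname{tr}R^2\approx x^\top(I-MD)M^{-1}w+\operatorname{tr}\big((M^{-1}-R)(R-D)\big).\tag{3.6}$$
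*If $\beta<0$, then $\operatorname{tr}R^2\leqslant\|x\|^2-cn$ w.o.p.*

Proof. *Part 1.* Let $V\colon\mathbb R^n\to\mathbb R^n$ be $C$-Lipschitz with $V(0)=0$. For $|\tau|\leqslant1/(2C)$, the change of variables $u\mapsto u-\tau V(u)$ gives
$$\mathbb E\big[\det(I-\tau\nabla V)\,e^{\tau u^\top V-\tau^2\|V\|^2/2}\big]=1.$$
On $\{\|u\|^2\leqslant2n\}$, the integrand is at least $\exp(\tau(u^\top V-\operatorname{div}V)-2C^2\tau^2n)$. Markov's inequality, with small $\tau$ of either sign, shows that $|u^\top V-\operatorname{div}V|\leqslant\varepsilon n$ w.o.p.

The map $x(u)$ is Lipschitz, with Jacobian $R$ almost everywhere. Hence $\|x\|$ and $\|M^{1/2}x\|$ concentrate. The maximum in (3.4) equals $u^\top x=x^\top Mx$, so taking $V=x$ gives (3.5). For $V=M^{-1}x+DM^{-1}w$, the identities $Dw=0$ and $M^{-1}w=x-M^{-1}u$ give
$$u^\top V=\|x\|^2-x^\top(I-MD)M^{-1}w,\qquad\operatorname{div}V=\operatorname{tr}R^2+\operatorname{tr}\big((M^{-1}-R)(R-D)\big).$$
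This proves (3.6).

*Part 2.* Let $\beta<0$. The Neumann series expresses $M^{-1}$, $R$ and $D$ as sums of positive weights over walks in $[n]$, $S$ and $F$, respectively. Thus $M^{-1}\geqslant R\geqslant D\geqslant0$. The matrix $I-MD$ is non-negative and its rows in $F$ vanish, so the first term on the right of (3.6) is non-negative.

Call a pair of consecutive elements of $J$ a *switch* if exactly one of them, say $j$, belongs to $S$. The shortest walk from $j$ to the other element and back gives $(M^{-1}-R)_{jj}\geqslant\beta^4$. Also $(R-D)_{jj}\geqslant1$. The second term is therefore at least $\beta^4/2$ times the number of switches.

For fixed $S$, the linear map $(x_S,w_{S^c})\mapsto u$ and its inverse have uniformly bounded norms. Let $z$ be the inverse image of $u$. The support equals $S$ only if $z_J\geqslant0$. But $\|(z_J)_-\|$ is $C$-Lipschitz and has second moment at least $cn$, so this event has probability at most $e^{-cn}$. At most $2\sum_{k\leqslant\delta n}\binom nk$ sets have fewer than $\delta n$ switches. For small $\delta$, a union bound excludes all of them. □

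The last assertion of Lemma 3.2 is an analogue of the stability condition of de Almeida and Thouless [2]. At $\beta=0$, the right side of (3.6) vanishes identically.

## 4. Uniqueness of the local minimizer

In this section we assume (P) or (G). In case (G), changing the signs of the even coordinates preserves $K$, the law of $A$ and $e_n$, and replaces $\beta$ by $-\beta$. We may thus assume $\beta<0$.

Let $n$ run through any infinite sequence. Let $\mathcal U_n$ be Borel sets of pairs $(x,w)$ satisfying (2.7), on which $(t(x),\zeta(x),\nu(B_S))$ converges uniformly to a fixed triple $(t,\zeta,\nu)$. By interlacing, Lemma 2.3 applies to $H$ along every sequence of points from these sets. Its bounds are therefore uniform on $\mathcal U_n$. When alternative (b) holds, put
$$Z_n=(2\pi)^{-n/2}\sum_S\int_{\Gamma_S\cap\mathcal U_n}e^{-\frac12\|Bx-w\|^2+\zeta(x)^2\|x\|^2+n\psi(\theta)}dx\,dw.$$

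**Lemma 4.1.** *We have $Z_n\leqslant e^{o(n)}$. If $Z_n\geqslant e^{-o(n)}$, then*
$$0<\theta<b,\qquad\kappa'(\theta)<0,\qquad e_n'(\theta)\to t^2,\qquad e_n(\theta)\to t^2\theta.\tag{4.1}$$

Proof. Since $B$ has unit diagonal, $\int y\,d\nu=\nu(\mathbb R)$. In particular $\theta<1$.

We first remove a few coordinates to obtain stable supports. On an interval of length $\ell$, the least eigenvalue of $B$ is $b_\ell=1-2|\beta|\cos(\pi/(\ell+1))$, which decreases to $b$. Call a maximal interval of $S$ *bad* if $b_\ell<\theta$. Let $T$ consist of all bad intervals and their neighbors, and put $S'=S\setminus T$. Then $B_{S'}\succeq\theta I$.

If $\theta\leqslant b$, then $T$ is empty. Otherwise let $\ell_0$ be the least length with $b_{\ell_0}<\theta$. A bad interval of length $\ell$ contains at least $\ell/(2\ell_0+2)$ disjoint, pairwise non-adjacent intervals of length $\ell_0$. It contributes at least that many eigenvalues of $B_S$ not exceeding $b_{\ell_0}$. Since $\nu((-\infty,\theta])=0$, it follows that $|T|=o(n)$ uniformly.

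For fixed $\vartheta<\theta$, put $M=B-\vartheta I$ and $u=Mx-w$. By (2.4), the integrand of $Z_n$ equals
$$\det M_{S'}\,\exp\Big(-\tfrac12\|u\|^2+nt^2(\zeta-\vartheta)^2-n\big(\psi(\vartheta)-\psi(\theta)\big)+o(n)\Big),\tag{4.2}$$
where $\psi(\vartheta)>\psi(\theta)$.

There are $e^{o(n)}$ choices of $(T,S\cap T)$. The coordinates in $T$ range over a ball of radius $C\sqrt n$ and dimension $o(n)$, which has volume $e^{o(n)}$. By construction, $u_{T^c}=M_{T^c}x_{T^c}-w_{T^c}$. At the cost of a factor $e^{o(n)}$, we may therefore fix $T$ and apply Theorem 3.1 on $T^c$.

*Case 1: $\zeta<\theta$.* Take $\vartheta=\zeta$ and $\sigma=0$. Then (4.2) gives $Z_n\leqslant e^{-cn}$.

*Case 2: $\zeta>\theta$.* Take $\vartheta=\theta-\eta$ with $0<\eta\leqslant0.05$, and put $\sigma=\zeta-\vartheta$.

In case (G) we must check $2\sigma\leqslant a=1-\vartheta$. Here $\nu(\mathbb R)\geqslant1/2$, so $\kappa(\theta)=0$ and Jensen's inequality give $t^2\theta\geqslant1/(2(1-\theta))$. By (2.7),
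$$2\zeta\leqslant1.9\sqrt{2\theta(1-\theta)}\leqslant0.95(1+\theta)\leqslant1+\vartheta,$$
as required.

In both cases,
$$u^\top x=nt^2(2\sigma+\vartheta)+o(n),\qquad\operatorname{tr}M_{S'}^{-1}\leqslant nt^2\theta+o(n).$$
Thus (4.2) is at most
$$e^{nt^2\sigma\eta+o(n)}\det M_{S'}\,e^{-\sigma\operatorname{tr}M_{S'}^{-1}}\,e^{-\frac12\|u-\sigma x\|^2-\frac{\sigma^2}2\|x\|^2}.$$
Moreover,
$$\frac{\sigma^2}2\|x_T\|^2+\frac{\sigma^3}{50}\big(\|x_{J\setminus T}\|^2+|F\setminus T|\big)\geqslant\frac{(\zeta-\theta)^3}{50}\min\{t^2,\tfrac12\}\,n-o(n).$$
For small $\eta$, Theorem 3.1 gives $Z_n\leqslant e^{-cn}$.

*Case 3: $\zeta=\theta\geqslant b$.* Take a large odd $\ell$ and $\vartheta=\theta-\eta$ with $0<\eta\leqslant\ell^{-2}$. By injectivity, $Z_n$ is at most $e^{nt^2\eta^2+o(n)}$ times the largest probability, over $T$, that a standard Gaussian $u_{T^c}$ comes from a pair $(x,w)$ with $\|x\|^2\leqslant2t^2n$.

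Choose $n/(\ell+1)-o(n)$ disjoint intervals $Q\subseteq T^c$ of length $\ell$ whose neighbors are odd. Then $u_Q\leqslant M_Qx_Q$. Let $v$ be the positive unit eigenvector of $B_Q$ for $b_\ell$, and put $a=1-\vartheta$ and $r=1-b_\ell$. In case (P), set $v'=v$. In case (G), obtain $v'$ by multiplying the even entries of $v$ by $r/a$.

Then $M_Qv'$ vanishes on $F$ and equals $\varrho v$ on $J$. Here $\varrho=a-r$ in case (P), and $\varrho=a-r^2/a\leqslant2(a-r)$ in case (G). Since $a-r\leqslant b_\ell-b+\eta\leqslant6\ell^{-2}$ and $x_J\geqslant0$,
$$v'^\top u_Q\leqslant12\ell^{-2}\|x_Q\|.$$
The odd entries of $v$ have squared norm $1/2$. Hence the left sides are independent centered Gaussians of variance at least $1/2$, and w.o.p. at least a tenth of them exceed $1/2$. This forces $\|x\|^2\geqslant c\ell^3n$ with an absolute constant $c$.

For large $\ell$, the probability in question is therefore at most $e^{-c(\ell)n}$, where $c(\ell)>0$ does not depend on $\eta$. Taking $\eta$ small gives $Z_n\leqslant e^{-cn}$.

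*Case 4: $\zeta=\theta<b$.* Now $T=\emptyset$, and (4.2) also holds with $\vartheta=\theta$. Hence, for standard Gaussian $u$,
$$Z_n\leqslant e^{o(n)}\,\mathbb P\big((x(u),w(u))\in\mathcal U_n\big).$$
If $Z_n\geqslant e^{-o(n)}$, this event meets the event of Lemma 3.2 for every fixed $\varepsilon$ and large $n$. On $\mathcal U_n$,
$$\frac{\|x\|^2}n\to t^2,\qquad\frac{\operatorname{tr}R}n\to t^2\theta,\qquad\frac{\operatorname{tr}R^2-\|x\|^2}n\to\kappa'(\theta).$$
Together with $\theta=\zeta\geqslant b/2$, this proves (4.1). □

**Theorem 4.1.** *Let $A$ be a GOE matrix and $B=\operatorname{tridiag}\{\beta,1,\beta\}$, and assume (P) or (G) with $\beta$ fixed.*

(1) *There is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$, problem (1.1) has exactly one solution of index at most $cn$. It is the global minimizer of (1.2), and there is no other local minimizer.*

(2) *With $e_n$ defined by (3.4), put*
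$$\gamma_n=\inf_{0<\theta<1-2|\beta|}\sqrt{\frac{e_n(\theta)}\theta}.$$
*For every $\varepsilon>0$, we have $|\lambda_{\min}+\gamma_n|\leqslant\varepsilon$ w.o.p.*

Proof. (1) We claim that, for some $c>0$ and all large $n$, the expected number of solutions with $\lambda<0$ that satisfy (2.7) and have index in $[1,cn]$ is at most $e^{-cn}$. Lemmas 2.1 and 2.4 then give the assertion.

Suppose the claim fails. Then along a subsequence there are $k_n=o(n)$ for which the expected number with index in $[1,k_n]$ is at least $e^{-o(n)}$. The triples $(t(x),\zeta(x),\nu(B_S))$ lie in a compact metric space. Cover it by at most $n$ balls of radius $o(1)$, choose a ball with the largest expected count, and pass to a subsequence along which the centers converge. This gives sets $\mathcal U_n$ as above, still with expected count at least $e^{-o(n)}$.

Apply the Cauchy–Schwarz inequality to the expectation in (2.3). Alternative (a) of Lemma 2.3 would bound the count by $e^{Cn-cn^2}$. So (b) holds, and
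$$e^{-o(n)}\leqslant e^{o(n)}Z_n\sup_{\mathcal U_n}\mathbb P(\operatorname{ind}H\geqslant1)^{1/2}.\tag{4.3}$$
Lemma 4.1 gives $Z_n=e^{o(n)}$ and (4.1). In particular, $\kappa(\theta_1)<0$ for some $\theta_1\in(\theta,b)$. By Lemma 2.3, the supremum in (4.3) is exponentially small, a contradiction.

(2) Suppose the expected number of solutions of index zero satisfying (2.7) and $|t(x)-\gamma_n|>\varepsilon$ is at least $e^{-o(n)}$ along a subsequence. The same selection gives sets $\mathcal U_n$, on which $|t(x)-\gamma_n|>\varepsilon$, with $Z_n\geqslant e^{-o(n)}$. Hence (4.1) holds, and $\gamma_n\leqslant t+o(1)$.

By convexity, uniformly for $0<\theta'<b$,
$$e_n(\theta')\geqslant e_n(\theta)+e_n'(\theta)(\theta'-\theta)=t^2\theta'+o(1).$$
Testing (3.4) with $x=u_+/2$ gives $e_n(\theta')\geqslant1/4$. Therefore $t^2\theta'\leqslant(1+o(1))e_n(\theta')$, and so $\gamma_n\to t$. This contradicts the choice of $\mathcal U_n$. Markov's inequality and Lemma 2.4 complete the proof. □

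**Remark 4.1.** On the event in (1), a solution has the least eigenvalue if and only if $(A-\lambda B)_S\succeq0$. If this test fails, there is $z$ supported on $S$ with $z^\top(A-\lambda B)z<0$, and $x+\tau z$ is feasible and has a smaller quotient for small $\tau\neq0$.

Consider any monotone descent method whose accumulation points solve (1.1), such as Algorithm GSBD [21, Theorem 3.2]. Restart it in this way whenever an accumulation point fails the test. Since there are finitely many solutions, it reaches $\lambda_{\min}$ after finitely many restarts, whatever the initial vector. This statement concerns exact accumulation points and gives no bound on running time.

## 5. The Pareto EiCP with positive off-diagonal entries

For small $\beta>0$, the right side of (3.6) becomes negative. We show that this makes the expected count exponentially large.

**Theorem 5.1.** *Let $A$ be a GOE matrix, $B=\operatorname{tridiag}\{\beta,1,\beta\}$ and $J=[n]$. There is $\beta_0>0$ such that, for each fixed $0<\beta<\beta_0$ and all large $n$,*
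$$\mathbb E\mathcal N_0\geqslant\exp(\beta^3n/40).$$

Proof. The constants in $O(\cdot)$ below are absolute. Write $B=I+\beta P$. For $\vartheta\in[0.4,0.6]$ and $M=B-\vartheta I$, the maximizer in (3.4) satisfies
$$(1-\vartheta)x=(u-\beta Px)_+,\qquad w=(u-\beta Px)_-.$$
Thus $x$ and $w$ are within $O(\beta\|u\|)$ of $u_+/(1-\vartheta)$ and $u_-$, respectively. Consequently,
$$e_n(\vartheta)=\frac1{2(1-\vartheta)}+O(\beta),\qquad e_n'(\vartheta)=\frac1{2(1-\vartheta)^2}+O(\beta).$$
Put $h=\beta/\pi$. By continuity, there is $\vartheta_n=1/2+O(\beta)$ with
$$e_n(\vartheta_n)-\vartheta_ne_n'(\vartheta_n)=\tfrac{15}4h^2.$$
From now on $M=B-\vartheta_nI$. Substitute (2.4) into (2.3), discard the non-negative square, and change variables to $u$. This gives
$$\mathbb E\mathcal N_0\geqslant\frac b{\sqrt2}\,\mathbb E\,\Psi(u),\qquad\Psi(u)=\frac{\mathbb E_G\big[\det H\,\mathbf 1_{\{H\succ0\}}\big]}{e^{\vartheta_n^2\|x\|^2/2}\det M_S}.\tag{5.1}$$

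We next evaluate (3.6), where now $D=0$. The Neumann series shows that $\|(M^{-1})_S-M_S^{-1}\|=O(\beta^2)$, so the trace term on the right is $O(\beta^2n)$. Since $x^\top w=0$, it also gives
$$x^\top M^{-1}w=-8\beta\,u_+^\top Pu_-+O(\beta^2\|u\|^2).$$
By the law of large numbers, $u_+^\top Pu_-/n\to1/\pi$ in probability. Lemma 3.2 therefore provides sets $\mathcal G_n$, of probability tending to one, on which uniformly
$$\frac{\operatorname{tr}R-\vartheta_n\|x\|^2}n\to\frac{15}4h^2,\qquad\frac{\operatorname{tr}R^2-\|x\|^2}n=8h+O(\beta^2),\qquad\frac{\operatorname{tr}R}n=1+O(\beta).\tag{5.2}$$

Take points $u\in\mathcal G_n$ along any subsequence. Pass to a further subsequence on which $\vartheta_n\to\vartheta$, $t(x)\to t$ and $\nu(B_S)\to\nu$. By (5.2), $t^2=2+O(\beta)$, and $\nu$ has mass $1/2+O(\beta)$. It is supported on $[1-2\beta,1+2\beta]$. Hence
$$\kappa(\vartheta)=\tfrac{15}4h^2,\qquad\kappa'(\vartheta)=8h+O(\beta^2),\qquad\kappa''=8+O(\beta)\ \text{ on }[\vartheta-2h,\vartheta].$$
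Taylor's formula yields
$$\kappa(\vartheta-hv)=h^2\Big(4\big(v-\tfrac34\big)\big(v-\tfrac54\big)+O(\beta)\Big),\qquad0\leqslant v\leqslant2.$$
This is negative at $v=1$, so the last part of Lemma 2.3 applies. Since $\kappa$ is convex, its smallest zero is $\theta=\vartheta-h(5/4+O(\beta))$. Along the subsequence,
$$\liminf\frac1n\log\Psi(u)\geqslant\psi(\theta)-\psi(\vartheta)=\int_\theta^\vartheta\kappa(s)\,ds=\frac{25}{24}h^3+O(\beta^4)>\frac{\beta^3}{35}$$
for small $\beta$. The points were arbitrary, so $\Psi\geqslant e^{\beta^3n/35}$ throughout $\mathcal G_n$ for large $n$. The theorem follows from (5.1). □

## 6. Conclusions

For Gaussian $A$ of large order, the tridiagonal test problem of [21] has a single local minimizer with overwhelming probability. On that event, reaching the least eigenvalue requires only leaving saddle points, and no special initial vector is needed. On the full orthant, the same holds for every fixed $\beta\in(-1/2,0)$, whereas sufficiently small positive $\beta$ gives exponentially many local minimizers in expectation.

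Three questions remain open. First, our proofs use Gaussian entries and do not cover the uniform entries used in [21]. Second, Theorem 5.1 concerns the mean, and we have not shown that a typical instance has many local minimizers. Third, Theorem 3.1 needs no band structure, so it is natural to ask which other positive definite Z-matrices $B$ give uniqueness.

## References

[1] *R. J. Adler, J. E. Taylor*: Random Fields and Geometry. Springer, New York, 2007.

[2] *J. R. L. de Almeida, D. J. Thouless*: Stability of the Sherrington-Kirkpatrick solution of a spin glass model. J. Phys. A *11* (1978), 983–990.

[3] *J.-M. Azaïs, M. Wschebor*: Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken, 2009.

[4] *D. Belius, J. Černý, S. Nakajima, M. A. Schmidt*: Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. J. Stat. Phys. *186* (2022), Article 12.

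[5] *G. Ben Arous, P. Bourgade, B. McKenna*: Exponential growth of random determinants beyond invariance. Probab. Math. Phys. *3* (2022), 731–789.

[6] *G. Ben Arous, P. Bourgade, B. McKenna*: Landscape complexity beyond invariance and the elastic manifold. Commun. Pure Appl. Math. *77* (2024), 1302–1352.

[7] *P. Biane*: On the free convolution with a semi-circular distribution. Indiana Univ. Math. J. *46* (1997), 705–718.

[8] *X. Chen*: Singleton optimality in standard quadratic programs with the GOE. arXiv:2605.18620 (2026).

[9] *R. W. Cottle, J.-S. Pang, R. E. Stone*: The Linear Complementarity Problem. Academic Press, Boston, 1992.

[10] *Y. V. Fyodorov, P. Le Doussal*: Topology trivialization and large deviations for the minimum in the simplest random optimization. J. Stat. Phys. *154* (2014), 466–490.

[11] *A. Guionnet, O. Zeitouni*: Concentration of the spectral measure for large matrices. Electron. Commun. Probab. *5* (2000), 119–136.

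[12] *H. Th. Jongen, P. Jonker, F. Twilt*: Nonlinear Optimization in Finite Dimensions. Kluwer, Dordrecht, 2000.

[13] *T. Louis-Sarrola, V. Ros*: Fragile vs robust multiple equilibria phases in generalized Lotka-Volterra model with non-reciprocal interactions. arXiv:2602.10856 (2026).

[14] *A. Montanari, E. Richard*: Non-negative principal component analysis: Message passing algorithms and sharp asymptotics. IEEE Trans. Inf. Theory *62* (2016), 1458–1484.

[15] *K. G. Murty, S. N. Kabadi*: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. *39* (1987), 117–129.

[16] *L. A. Pastur*: On the spectrum of random matrices. Theor. Math. Phys. *10* (1972), 67–74.

[17] *A. Pinto da Costa, J. A. C. Martins, I. N. Figueiredo, J. J. Júdice*: The directional instability problem in systems with frictional contacts. Comput. Methods Appl. Mech. Eng. *193* (2004), 357–384.

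[18] *M. Queiroz, J. Júdice, C. Humes, Jr.*: The symmetric eigenvalue complementarity problem. Math. Comput. *73* (2004), 1849–1863.

[19] *V. Ros, F. Roy, G. Biroli, G. Bunin, A. M. Turner*: Generalized Lotka-Volterra equations with random, nonreciprocal interactions: The typical number of equilibria. Phys. Rev. Lett. *130* (2023), Article 257401.

[20] *A. Seeger, M. Torki*: Local minima of quadratic forms on convex cones. J. Glob. Optim. *44* (2009), 1–28.

[21] *L. Zou, Y. Lei*: The descent algorithms for solving symmetric Pareto eigenvalue complementarity problem. Appl. Math. *68* (2023), 441–465.
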